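# Lower bounds for penalized regression adjusted causal effect estimates in high dimensional randomized experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fourth moment and cone invertibility conditions, Lasso and Elastic Net adjustments of a randomized experiment attain the oracle variance when $s\log p=o(\sqrt n)$, where $s$ of the $p$ covariates are relevant. We show that under these conditions no coordinate-separable penalty fixed in advance can improve this scaling, not even by removing the logarithm. Consider a balanced experiment with $s\to\infty$ and $s\le p^{1-\alpha}$ for a fixed $\alpha>0$. If $s\log p/\sqrt n$ stays away from zero, then for every such penalty, convex or not, there are finite populations on which the global minimizer fails to give the oracle limit. We also study arbitrary data-driven adjustments computed in each arm from that arm's centered data. On a class of well-conditioned populations with $p=o(n)$ and $p/\sqrt n\to\gamma\in(0,\infty]$, we find their exact asymptotic minimax excess risk. When $\gamma=\infty$, it equals that of the difference-in-means estimator.

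**Keywords.** randomized experiment, Neyman–Rubin model, average causal effect, separable penalty, Lasso, Ridge, minimax lower bound

## 1 Introduction

In a randomized experiment, the difference between the mean outcomes of the two arms estimates the average causal effect (ACE) without bias. In the Neyman–Rubin model this follows from the random assignment alone, with the potential outcomes and covariates held fixed. Regression on the covariates can reduce the variance. Freedman [7] showed that it can also increase it, and Lin [10] showed that fitting the two arms separately does no asymptotic harm when the number $p$ of covariates is fixed.

For large $p$, Bloniarz et al. [3] proved that Lasso adjustment has the same limit law as adjustment by the true sparse projection when $s\log p=o(\sqrt n)$. Liu and Yang [11] formulated the estimator for a general coordinate-separable penalty and gave a sufficient condition for this oracle limit. They verified it for the Elastic Net and the Adaptive Lasso when $s\log p=o(\sqrt n)$, and for the Ridge when $p\log p=o(\sqrt n)$. Their framework raises the question of whether a better penalty, or a better way of tuning it, would go further.

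Later work has gone further by changing the form of the estimator, through debiasing [8, 12], cross-fitting [5] or decorrelation [15]. The negative results that we know of concern particular estimators. Lei and Ding [8] identified a bias of least squares adjustment that can be of order $p/n$, and Lin et al. [9] studied the corresponding barrier for plug-in Z-estimators. By contrast, Wager et al. [17] showed that adjustments computed from centered data are unbiased in a Gaussian linear model.

Lower bounds covering all separable penalties were obtained for prediction error by Zhang, Wainwright and Jordan [18]. Their bounds have no factor $\log p$, and for nonconvex penalties they concern bad local minima. Bellec [2] gave prediction lower bounds for seminorm penalties that are too weak or too strong. A lower bound on prediction error does not by itself imply a bias of the adjusted estimator.

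**Our contributions**, both for balanced experiments, are as follows.

1. We prove that $s\log p=o(\sqrt n)$ is necessary in the worst case, under the conditions of [3, 11], for the global minimizer of every separable penalty fixed in advance. We assume $s\to\infty$ and $s\le p^{1-\alpha}$. The penalty need not be convex, continuous, monotone, symmetric or the same for all coordinates.
2. We determine the asymptotic minimax excess risk of all adjustments computed in each arm from its centered data, on a well-conditioned class with $p=o(n)$ and $p$ at least of order $\sqrt n$. This covers cross-validation and estimated adaptive weights. Linear shrinkage of Lin's estimator is optimal, and the worst-case gain from adjustment vanishes when $p/\sqrt n\to\infty$.

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Causal effect estimation with regression adjustment

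### 2.1 Framework and notations

We use the notation of [11]. Unit $i\in\{1,\dots,n\}$ has potential outcomes $a_i,b_i$ and covariates $x_i\in\mathbb R^p$, with $\sum_ix_i=0$. The matrix with rows $x_i^T$ is $X$, and $\Sigma=X^TX/n$. Throughout, $n$ is even, the treatment group $A$ is a uniformly random subset of size $n/2$, and $B$ is its complement.

A bar denotes an average over the population, or over the group in its subscript. The population variance of a vector $z$, with divisor $n-1$, is $\sigma_z^2$. The norm $\|\cdot\|$ is the Euclidean or operator norm. The ACE is $\tau=\bar a-\bar b$, and adjusted estimators have the form
$$
\hat\tau=\big[\bar a_A-\bar x_A^T\hat\beta^{(a)}\big]-\big[\bar b_B-\bar x_B^T\hat\beta^{(b)}\big].\tag{1}
$$
Zero adjustment vectors give $\hat\tau_{\rm unadj}$. Least squares in each arm gives Lin's estimator $\hat\tau_{\rm Lin}$.

### 2.2 Two classes of adjustments

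A *separable penalty* is a function $P(u)=\sum_{j=1}^p\rho_j(u_j)$ with $\rho_j:\mathbb R\to[0,\infty]$ and $\rho_j(0)=0$. It may depend on $n,p,s$, but not on the covariates or outcomes. The estimator $\hat\tau_{\rm pen}$ is (1) with
$$
\hat\beta^{(a)}\in\arg\min_u\ \frac1{2|A|}\sum_{i\in A}\big\{a_i-\bar a_A-(x_i-\bar x_A)^Tu\big\}^2+P(u),\tag{2}
$$
and with $\hat\beta^{(b)}$ defined likewise from a possibly different separable penalty. We assume that global minimizers exist, and allow any measurable choice among them. Examples include the Lasso, Ridge, naive Elastic Net, SCAD, MCP and $\ell_0$ penalties, and the Adaptive Lasso with fixed weights.

An *arm-wise rule* takes $\hat\beta^{(a)}$ to be any measurable, possibly randomized, function of $\{(x_i-\bar x_A,\,a_i-\bar a_A)\}_{i\in A}$, and likewise for $B$. We require only that it return zero in an arm whose outcomes are constant. This class includes the cross-validated Lasso, Ridge and Elastic Net, and the Adaptive Lasso with weights estimated within the arm.

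## 3 Theoretical results

### 3.1 Decomposition of the potential outcomes

Write
$$
a_i=\bar a+x_i^T\beta^{(a)}+e_i^{(a)},\qquad b_i=\bar b+x_i^T\beta^{(b)}+e_i^{(b)},
$$
where $\beta^{(a)},\beta^{(b)}$ are the population least squares coefficients on the relevant covariates. Using them in (1) gives the oracle estimator, whose error is $\bar e_A^{(a)}-\bar e_B^{(b)}$. Let $\sigma_n^2$ be $n$ times its variance. The limit of $\sigma_n^2$ is denoted by $\sigma^2_{\rm pen}$ in [11].

### 3.2 Separable penalties

The first lower bound uses populations of a restricted form.

**Condition 1.** For an absolute constant $L$:

* $b_i=0$ and $a_i=x_i^T\beta+e_i$, where $\|\beta\|_0\le s$, $\beta^T\Sigma\beta\le3$, $e_i\in\{-1,1\}$, $\bar e=0$ and $X^Te=0$;
* $\max_j|\Sigma_{jj}-1|\to0$ and $\max_jn^{-1}\sum_ix_{ij}^4\le L$;
* $u^T\Sigma u\ge\frac12\sum_{j:\beta_j\ne0}u_j^2$ for every $u\in\mathbb R^p$.

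These populations have $\sigma^2_{\rm pen}=1$.

**Theorem 1.** *Let $s\to\infty$ and $s\le p^{1-\alpha}$ for a fixed $\alpha>0$. Fix any sequence of separable penalties for the two arms.*

*(a) If $\liminf s\log p/\sqrt n>0$, there is a sequence of populations satisfying Condition 1 for which no subsequence of $\sqrt n(\hat\tau_{\rm pen}-\tau)$ converges in distribution to $N(0,\sigma^2_{\rm pen})$.*

*(b) If $s\log p/\sqrt n\to\infty$, there are a sequence of populations satisfying Condition 1 and a partition of the sample sizes into two sets, one possibly finite, with the following properties. Along the first set,*
$$
\sqrt n(\hat\tau_{\rm pen}-\tau)\xrightarrow{p}-\infty.
$$
*Along the second set,*
$$
n\operatorname{Var}(\hat\tau_{\rm unadj})\to2\sigma^2_{\rm pen}\qquad\text{and}\qquad\hat\tau_{\rm pen}\le\hat\tau_{\rm unadj}+o_p(n^{-1/2}).
$$

In the first alternative of (b), an interval of length $O_p(n^{-1/2})$ around $\hat\tau_{\rm pen}$ has coverage tending to zero. In the second, the oracle halves the variance, but the lower tail of $\hat\tau_{\rm pen}$ is asymptotically at least as heavy as without adjustment.

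**Remark 1.** Part (a) matches the known sufficient condition. Suppose $S\subset\operatorname{supp}\beta$ and $\|u_{S^c}\|_1\le c_0\|u_S\|_1$. Condition 1 gives
$$
\|u_S\|_1^2\le2|S|\,u^T\Sigma u\le2(1+c_0)|S|\,\|u_S\|_1\|\Sigma u\|_\infty,
$$
which is cone invertibility. The moment conditions of [3, 11] also hold, and their covariance parameter $\delta_n$ is zero. Hence, if $s\log p=o(\sqrt n)$, the Lasso with $\lambda=C\sqrt{\log p/n}$ and a suitable constant $C$ has the oracle limit on every sequence satisfying Condition 1 ([3]; [11, Theorem 4]).

**Remark 2.** The factor $\log p$ can be most of the obstruction. For example, (b) applies when $s\asymp n^{0.02}$ and $\log p\asymp n^{0.49}$.

**Remark 3.** The construction makes the bias essentially equal to the covariance between the fit and the noise, which is the optimism of [6]. A penalty that is weak at the noise scale fits noise. A penalty that is strong at all scales up to the signal scale does not adjust. Every other penalty has a transition scale. At that scale we force it to fit part of a sparse signal with irrelevant covariates spanning about $s\log p$ dimensions. Randomizing the signal direction then shows that the fit must respond to the noise in those dimensions. This last idea is related to fingerprinting arguments in differential privacy [14].

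### 3.3 Data-driven adjustments and the Ridge

Now let $p<n$ and take all covariates to be relevant. Put $H=X(X^TX)^{-1}X^T$. Fix $V,\varrho,L>0$, and let $\mathcal D_n$ be the class of populations satisfying the next two conditions.

**Condition 2.** The eigenvalues of $\Sigma$ lie in $[1/L,L]$, and $\max_iH_{ii}\le Lp/n$. Each covariate and both residual vectors have population fourth moment at most $L$.

**Condition 3.** $\ \sigma^2_{X(\beta^{(a)}+\beta^{(b)})}\le V\ $ and $\ \big|\sum_iH_{ii}(e_i^{(a)}-e_i^{(b)})\big|\le\varrho p$.

Here $V$ bounds the oracle's gain $n\operatorname{Var}(\hat\tau_{\rm unadj})-\sigma_n^2$, and $\varrho p/n$ bounds the bias term of [8]. We truncate the loss so that the lower bound cannot come from rare large errors. Define the excess risk
$$
\mathcal R_{n,M}(\hat\tau)=\sup_{\mathcal D_n}\Big[E\min\{n(\hat\tau-\tau)^2,M\}-\sigma_n^2\Big].
$$

**Theorem 2.** *Let $p=o(n)$ and $p/\sqrt n\to\gamma\in(0,\infty]$, and let $L$ be sufficiently large in terms of $V$ and $\varrho$. Then*
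$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \inf_{\text{arm-wise rules}}\mathcal R_{n,M}(\hat\tau)=\frac{V\varrho^2\gamma^2}{V+\varrho^2\gamma^2},\tag{3}
$$
*where the right side means $V$ if $\gamma=\infty$. With $c_*=V/(V+\varrho^2\gamma^2)$, the estimator $c_*\hat\tau_{\rm Lin}+(1-c_*)\hat\tau_{\rm unadj}$ has $\limsup_n\mathcal R_{n,M}$ at most this value for every $M$.*

**Remark 4.** For finite $\gamma$, the optimal rule is the Ridge with parameter $\varrho^2\gamma^2/V$, applied after whitening the covariates within each arm. As in Pinsker's theorem [13], the lower bound comes from a Gaussian prior for which linear shrinkage is optimal.

**Remark 5.** Remark 1 of [11] conjectures that the Ridge result extends to $p/\sqrt n\to\infty$, although the arrow may be a misprint. Theorem 2 shows that no arm-wise tuning gives the oracle limit throughout $\mathcal D_n$ even for $p\asymp\sqrt n$. The obstruction is specific to this class of estimators: the debiased estimator of [8] is asymptotically equivalent to the oracle on $\mathcal D_n$ when $p^3\log p=o(n^2)$.

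## 4 Conclusion

For balanced experiments with $s\to\infty$ and $s\le p^{1-\alpha}$, the scaling $s\log p=o(\sqrt n)$ is optimal among fixed separable penalties under the conditions of [3, 11]. Arbitrary arm-wise fitting and tuning still meet a barrier at $p\asymp\sqrt n$, whose exact cost on $\mathcal D_n$ is (3).

The designs in Theorem 1 have many linearly dependent irrelevant covariates and an unbounded largest eigenvalue, as the asymptotic normality theorems of [3, 11] permit. We do not claim that the logarithm is necessary under stronger design conditions. We also leave open whether it is necessary for data-driven penalties, or for local minimizers of nonconvex objectives.

## Appendix A. Proof of the results

We use Gaussian concentration, the Gaussian Poincaré inequality and the Efron–Stein inequality [4]. We also use operator norm consistency of a Gaussian sample covariance matrix in dimension $o(n)$ [16].

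The Sudakov–Fernique inequality is used in the following form [1, Theorem 2.2.3]. If two Gaussian processes on a countable set have equal mean functions and $\operatorname{Var}(Z_u-Z_{u'})\le\operatorname{Var}(\tilde Z_u-\tilde Z_{u'})$ for all $u,u'$, then $E\sup Z_u\le E\sup\tilde Z_u$.

Every supremum over $u$ below is of a continuous function of $(u,P(u))$ with $P(u)<\infty$. It can therefore be taken over a countable set, and near-optimizers can be chosen measurably.

### A.1 The populations for Theorem 1

Let $P=\sum_j\rho_j$ be the penalty of the treatment arm. Fix $\eta\in(0,1/100]$, put $\epsilon=\eta/10^4$, and take $n$ large. Define
$$
d=\Big\lfloor\min\Big\{\frac\alpha2\log_2p,\ \sqrt n\Big\}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac s{48^2},\ \frac n{d\log n}\Big\}\Big\rfloor,
$$
$$
K=md,\qquad s_0=48^2m,\qquad D=K+s_0+1.
$$
Then $d,m\to\infty$, $D=o(n)$ and $\liminf K/\sqrt n>0$. Under the assumption of part (b), $K/\sqrt n\to\infty$.

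**Levels.** Let $k_*\ge1$ be the smallest integer with $2^{-k_*}\le\sqrt{K/n}$. For $0\le k\le k_*$, set
$$
R_k=2^{k-k_*},\qquad y_k=\frac{R_k}{4\sqrt m},\qquad\psi_j(y)=\sup_t\{y|t|-t^2/2-\rho_j(t)\}.
$$
Thus $K/(4n)\le R_0^2\le K/n$. The *level* of coordinate $j$ is the smallest $k$ with $\psi_j(y_k)>\eta y_k^2$, or $\infty$ if there is none. At a finite level $k$, choose $t_j$ with
$$
y_k|t_j|-t_j^2/2-\rho_j(t_j)>\eta y_k^2.\tag{4}
$$
Necessarily $0<|t_j|\le2y_k$. At level $\infty$, put $t_j=1$.

There are at most $\log_2n$ levels. Also $s_0+m2^d\le2p^{1-\alpha/2}$, and $p\ge n^{1/3}$ because $p\log p\ge s\log p$. Hence some level contains disjoint sets $S$ and $J$ of sizes $s_0$ and $m2^d$. From now on $k$ denotes this level. Put $R=R_k$ if $k<\infty$, and $R=1$ otherwise.

**Loadings.** Write $\mathbb R^D=\mathbb R^K\oplus\mathbb R^S\oplus\mathbb R$, and divide $\mathbb R^K$ into $m$ blocks of size $d$. Vectors in $\mathbb R^K$ are padded with zeros when needed. If $1\le k<\infty$, let $v\in\mathbb R^K$ be a unit vector, to be chosen in Lemma 5. Otherwise let $v=0$. Define the columns $\ell_j$ of a $D\times p$ matrix $\Lambda$ as follows.

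* For $j\in S$, let $\ell_j=(v/\sqrt{s_0},\mathbf e_j,0)$, where $\mathbf e_j$ is a coordinate vector.
* Index $J$ by pairs consisting of a block and a sign vector $\omega\in\{-1,1\}^d$. Then $\ell_j$ equals $\operatorname{sign}(t_j)\,\omega/\sqrt d$ on that block and is zero elsewhere.
* All other columns equal $(0,0,1)$.

If $k=0$, set $\beta=0$. Otherwise set $\beta_j=R/\sqrt{s_0}$ on $S$ and $\beta_j=0$ elsewhere.

**Units.** Let $\Omega=\{1,\dots,n/2\}$, and draw independent $g_i\sim N(0,2I_D)$ for $i\in\Omega$. Set
$$
(z_i,e_i)=\begin{cases}(g_i-\bar g_\Omega,\ 1),&i\in\Omega,\\(0,\ -1),&i\notin\Omega,\end{cases}\qquad x_i=\Lambda^Tz_i,\quad a_i=x_i^T\beta+e_i,\quad b_i=0.
$$
Then $\tau=0$. Probabilities refer to the joint law of $(g_i)$ and $A$ until we fix a realization of $(g_i)$.

**Further notation.** For $u\in\mathbb R^p$, put
$$
h=\Lambda(u-\beta),\qquad f=\sum_{j\in J}u_j\ell_j\in\mathbb R^K,\qquad\kappa=\frac1{\sqrt{s_0}}\sum_{j\in S}(\beta_j-u_j).
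$$
The first two components of $h$ are $f-\kappa v$ and $u_S-\beta_S$. Consequently
$$
|\kappa(u)|\le\|h(u)\|,\qquad|\kappa(u)-\kappa(u')|\le\|h(u)-h(u')\|.\tag{5}
$$

Let $A_1=A\cap\Omega$ and $\pi=2|A_1|/n$, and define
$$
U=\sqrt n\,\bar e_A=\sqrt n(2\pi-1),\qquad W=\frac2n\sum_{i\in A_1}(g_i-\bar g_{A_1})(g_i-\bar g_{A_1})^T.
$$
Hypergeometric moments give $EU=0$, $EU^2\to1$ and $EU^4=O(1)$. By independence of Gaussian sample means and sample covariances,
$$
\bar z_A=\sqrt{4\pi(1-\pi)/n}\;\zeta,
$$
where $\zeta\sim N(0,I_D)$ is independent of $(A,W)$. Call $W$ *good* if $\|W-I\|\le\epsilon$. This has probability tending to one.

Finally, let $\mathcal B=\{u:\|h(u)\|<2R,\ P(u)<\infty\}$, which contains zero, and set
$$
Q(u)=\tfrac12h^TWh+P(u),\qquad Q_*=\inf_{\mathcal B}Q,
$$
$$
G=\sup_{u\in\mathcal B}\big\{n^{-1/2}\zeta^Th-2(Q(u)-Q_*)\big\}.
$$
For good $W$, $Q_*$ is the infimum over all of $\mathbb R^p$, since $Q(0)\le(1+\epsilon)R^2$ and $Q\ge2(1-\epsilon)R^2$ outside $\mathcal B$.

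### A.2 Some useful lemmas

**Lemma 1.** *There are events determined by $(g_i)$, with probability tending to one, on which the populations satisfy Condition 1 and $\beta^T\Sigma\beta=\|\Lambda\beta\|^2+o(1)$.*

**Lemma 2.** *$\sqrt n(\hat\tau_{\rm pen}-\tau)\le U-\sqrt n\,G+o_p(1)$.*

**Lemma 3.** *$\operatorname{Var}(G)\le C/n$ for an absolute constant $C$.*

Call a vector in $\mathbb R^K$ *spread* if at least $m/2$ of its blocks have $\ell_1$ norm at least $d/2$. Define
$$
Q_0(u)=\tfrac12\|h\|^2+P(u),\qquad T=\{u:Q_0(u)\le\inf Q_0+12\epsilon R^2\}.
$$

**Lemma 4.** *Suppose $1\le k\le\infty$.*

*(i) If $(1-5\epsilon)Q_0\le\tilde Q\le(1+6\epsilon)Q_0$, then every $u$ with $\tilde Q(u)\le\inf\tilde Q+\epsilon R^2/2$ belongs to $T$.*

*(ii) On $T$, we have $\|h\|^2\le(1+\|v\|^2+24\epsilon)R^2$ and $|\kappa-R|\le37\eta R$. In particular, $T\subset\mathcal B$.*

*(iii) If $k<\infty$ and $\sqrt K v$ is spread, then $\kappa\,v^Tf\ge0.03\,\eta R^2$ on $T$.*

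**Lemma 5.** *(i) If $k<\infty$, a deterministic $v$ of the form prescribed in A.1 can be chosen so that $EG\ge c\eta^3K/n$, where $c>0$ is absolute.*

*(ii) If $k=\infty$, there is a function $h_0$ of $W$ with $\|h_0\|\le2$ and $G\ge n^{-1/2}\zeta^Th_0-2/n$. For good $W$, it satisfies $\|h_0\|\ge1/2$ and $\|h_0+\Lambda\beta\|^2\le75\eta$.*

### A.3 Proof of Theorems

#### Proof of Theorem 1

Write $Y=\sqrt n(\hat\tau_{\rm pen}-\tau)$.

(a) Take $\eta=1/100$. By Lemmas 2 and 5, there is a constant $c_1>0$ such that $Y\le Y'+o_p(1)$, where
$$
Y'=\begin{cases}U-\sqrt n(G-EG)-c_1,&k<\infty,\\U-\zeta^Th_0,&k=\infty.\end{cases}
$$
In the first case, $Y'$ has mean $-c_1$ and, by Lemma 3, bounded variance. In the second, it has mean zero, bounded fourth moment and second moment at least $5/4-o(1)$.

Suppose that $Y$ converges to $N(0,1)$ along a subsequence. Pass to a further subsequence on which one case holds throughout and $(Y,Y')$ converges in law to some $(Y_\infty,Y'_\infty)$. Then $Y_\infty\le Y'_\infty$ almost surely. In the first case, taking means gives $0\le-c_1$. In the second, the means agree, so $Y_\infty=Y'_\infty$ almost surely, and the second moments give $1\ge5/4$. Both are impossible.

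The bounded Lipschitz distance from the law of $Y$ to $N(0,1)$ therefore has positive lower limit. This remains true after conditioning on the events of Lemma 1. The distance is convex under mixtures, so for each $n$ we can fix a realization of $(g_i)$ in that event which retains at least half of it. These are the required populations.

(b) Fix $\eta$. If $k<\infty$, Lemmas 2, 3 and 5(i) give
$$
Y\le-c\eta^3K/\sqrt n+O_p(1),
$$
and $K/\sqrt n\to\infty$. If $k=\infty$, then $\sqrt n(\hat\tau_{\rm unadj}-\tau)=U+\zeta^T\Lambda\beta+o_p(1)$. Lemmas 2 and 5(ii) give
$$
\sqrt n(\hat\tau_{\rm pen}-\hat\tau_{\rm unadj})\le-\zeta^T(h_0+\Lambda\beta)+o_p(1).
$$
Given a good $W$, the first term on the right is centered with variance at most $75\eta$. Thus, for all sufficiently large $n$,
$$
\Pr(Y>-1/\eta)\le\eta\quad\text{if }k<\infty,
$$
$$
\Pr\big\{\sqrt n(\hat\tau_{\rm pen}-\hat\tau_{\rm unadj})>\eta^{1/4}\big\}\le C\sqrt\eta\quad\text{if }k=\infty.
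$$

Let $\eta=\eta_n\to0$ slowly enough that these bounds and Lemma 1 still hold. Fix a realization in the event of Lemma 1 at which the relevant conditional probability is at most twice its bound. Partition the sample sizes according to whether $k$ is finite. When $k=\infty$, we have $\|\Lambda\beta\|=1$, so $n\operatorname{Var}(\hat\tau_{\rm unadj})=\sigma_a^2\to2$. ∎

#### Proof of Theorem 2

The notation in this proof is separate from that of A.1.

**Upper bound.** If $\gamma=\infty$, then $c_*=0$ and the bound follows from Condition 3. For finite $\gamma$, we use the expansion of Lei and Ding [8, Theorem 3.1 of the arXiv version]. With $\bar H=\max_iH_{ii}$, it states that in a balanced experiment with bounded residual second moments and $\bar H\log p\to0$,
$$
\hat\tau_{\rm Lin}-\tau=\bar e_A^{(a)}-\bar e_B^{(b)}-\frac1n\sum_iH_{ii}(e_i^{(a)}-e_i^{(b)})+O_p\Big(\sqrt{\bar H^2p\log p/n}+\sqrt{\bar H/n}\Big).
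$$
Along every sequence in $\mathcal D_n$, the remainder is $o_p(n^{-1/2})$. Up to $o_p(1)$, the scaled error of the proposed estimator is therefore
$$
\sqrt n(\bar e_A^{(a)}-\bar e_B^{(b)})+(1-c_*)\sqrt n\,\bar x_A^T(\beta^{(a)}+\beta^{(b)})-\frac{c_*}{\sqrt n}\sum_iH_{ii}(e_i^{(a)}-e_i^{(b)}).
$$
The first two terms are centered, and they are uncorrelated because the residuals are orthogonal to $X$. The second moment is at most $\sigma_n^2+(1-c_*)^2V+c_*^2\varrho^2\gamma^2+o(1)$. Substituting $c_*$ proves the upper bound, since the truncated loss is bounded and Lipschitz.

**A prior.** Take $V'<V$ and $\varrho'<\varrho$, close to $V$ and $\varrho$. Define $r,\lambda>0$ by
$$
4\varrho'^2r(1+r)=V',\qquad\lambda=2\varrho'(1+r).
$$
Draw $\pi_0\sim\operatorname{Beta}(n^{1/4},n^{1/4})$, and then independent labels $y_i\in\{-1,1\}$ with $\Pr(y_i=1\mid\pi_0)=\pi_0$. Given the labels, independently draw
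$$
\theta\sim N(0,rI_p/p),\qquad\varepsilon_i\sim N\big(0,(1+y_i/2)I_p\big).
$$
Set $a_i=\lambda y_i$, $b_i=0$ and $x_i=\theta(y_i-\bar y)+\varepsilon_i-\bar\varepsilon$.

We check that this population belongs to $\mathcal D_n$ with probability tending to one. We have $\bar y\to0$ and $\|\theta\|^2\to r$ in probability. Since $p=o(n)$,
$$
\|\Sigma-I-\theta\theta^T\|=o_p(1),\qquad\|X^Ta/n-\lambda\theta\|=o_p(1).
$$
Hence
$$
\sigma^2_{X\beta^{(a)}}\xrightarrow{p}\frac{\lambda^2r}{1+r}=V',\qquad\sigma_n^2=\sigma^2_{e^{(a)}}\xrightarrow{p}\frac{\lambda^2}{1+r}.
$$
Chi-square concentration and $\max_i(\theta^Tx_i)^2=O_p(\log n)$ give $nH_{ii}/p=1+y_i/2+o_p(1)$ uniformly in $i$. Using $\sum_ie_i^{(a)}=0$ and $\sum_ia_ie_i^{(a)}=\|e^{(a)}\|^2$, we obtain
$$
p^{-1}\sum_iH_{ii}e_i^{(a)}\xrightarrow{p}\frac{\lambda}{2(1+r)}=\varrho'.
$$

The covariate fourth moments are bounded by Gaussian concentration of the $\ell_4$ norm and a union bound. For the residuals, condition on $(y,\theta)$. The law of $X$ is invariant under rotations of the units within a label class that fix the constant vector, and these rotations fix $a$. The centered part of $e^{(a)}$ within each class therefore has a uniformly distributed direction. Since $\|e^{(a)}\|^2\le n\lambda^2$, the fourth moment of $e^{(a)}$ is at most $C\lambda^4$ with probability tending to one.

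**The posterior.** Let $\hat\theta$ be half the difference between the covariate means of the treated units with labels $1$ and $-1$. Both labels occur in $A$ with probability tending to one. Let $\mathcal F$ be generated by $A$, the treated labels, $\hat\theta$, the treated covariates centered within each label, and the rule's auxiliary randomness. The centered treatment data are $\mathcal F$-measurable, and hence so is $\hat\beta=\hat\beta^{(a)}$. Also $\hat\beta^{(b)}=0$.

Put $U=\sqrt n(\bar y_A-\bar y_B)/2$. Then
$$
\sqrt n\,\bar x_A=U\theta+\tfrac{\sqrt n}2(\bar\varepsilon_A-\bar\varepsilon_B),\qquad\sqrt n(\hat\tau-\tau)=\lambda U-\sqrt n\,\bar x_A^T\hat\beta.
$$
Given $A$ and all labels, the pairs $(\hat\theta_j,\sqrt n\,\bar x_{A,j})$ are independent centered Gaussian vectors. They are independent of the treated covariates centered within each label. Their common covariance matrix is
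$$
\begin{pmatrix}\varsigma&Ur/p+1/(2\sqrt n)\\Ur/p+1/(2\sqrt n)&U^2r/p+1+\bar y/2\end{pmatrix},
$$
where $\varsigma=r/p+O_p(1/n)$ is $\mathcal F$-measurable. Set $q=r\hat\theta^T\hat\beta/(p\varsigma)$ and $\gamma_n=p/\sqrt n$. Conditionally on $\mathcal F$ and all labels, the scaled error has the law of
$$
(\lambda-q)U-\frac{q\gamma_n}{2r}-\omega_n\|\hat\beta\|Z.\tag{6}
$$
Here $Z$ is an independent standard normal variable, and $\omega_n^2$ is the Schur complement of $\varsigma$ in the matrix above, so $\omega_n\xrightarrow{p}1$. By Cauchy–Schwarz, $\|\hat\beta\|^2\ge q^2/r_n$, where $r_n=\{r/(p\varsigma)\}^2\|\hat\theta\|^2\xrightarrow{p}r$.

Given $\mathcal F$, the variable $\pi_0$ has a beta law with mean $(1+\bar y_A)/2+O(n^{-3/4})$. The control labels are independent given $\pi_0$. By the beta and binomial central limit theorems, $\sqrt n(2\pi_0-1-\bar y_A)$ and $\sqrt n(\bar y_B-2\pi_0+1)$ are, conditionally on $\mathcal F$, asymptotically independent $N(0,2)$ variables. Thus the conditional Kolmogorov distance from $U$ to $N(0,1)$ tends to zero in probability.

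**The Bayes risk.** Replacing $\omega_n$ by 1 in (6) changes the expected truncated loss by $o(1)$, by a total variation bound. As a function of $U$, that loss then has total variation at most $2M$. Replacing $U$ by an independent standard normal variable therefore also costs $o(1)$. Both errors are uniform over rules.

After these replacements, (6) is Gaussian given $\mathcal F$, with second moment at least
$$
\min_q\Big\{(\lambda-q)^2+\frac{q^2}{r_n}+\frac{q^2\gamma_n^2}{4r^2}\Big\}\xrightarrow{p}\frac{\lambda^2}{1+r}+\frac{V'\varrho'^2\gamma^2}{V'+\varrho'^2\gamma^2}.
$$
A Gaussian variable $Z'$ with $EZ'^2\ge t$ satisfies $E\min(Z'^2,M)\ge t-3t^2/M$. To see this, scale it down to second moment $t$ and use $EZ'^4\le3t^2$.

Now subtract the limit $\lambda^2/(1+r)$ of $\sigma_n^2$. The prior gives $\mathcal D_n$ probability tending to one and the loss is bounded, so the supremum over $\mathcal D_n$ is at least the prior average minus $o(1)$. Letting $M\to\infty$, and then $(V',\varrho')\uparrow(V,\varrho)$, proves (3). ∎

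### A.4 Proof of Lemmas

#### Proof of Lemma 1

By construction, $\bar x=0$, $\bar e=0$ and $X^Te=0$. Since $D=o(n)$, we have $\|n^{-1}\sum_iz_iz_i^T-I\|=o_p(1)$. All the assertions about $\Sigma$ now follow from
$$
1\le\|\ell_j\|^2\le1+1/s_0,\qquad\|\Lambda u\|\ge\|u_S\|,\qquad\|\Lambda\beta\|^2\le2.
$$
The $\ell_4$ norm of a column of $X$ has mean at most $Cn^{1/4}$ and is a $C$-Lipschitz function of a standard Gaussian vector. There are at most $s_0+m2^d+1\le e^{\sqrt n}$ distinct columns. Gaussian concentration and a union bound show that all these norms are at most $C'n^{1/4}$ with probability tending to one. ∎

#### Proof of Lemma 2

In the control arm, the objective is nonnegative and vanishes at zero. With probability tending to one, the sample covariance of $(z_i)_{i\in B}$ is nonsingular. Every minimizer then has $\Lambda\hat\beta^{(b)}=0$. With $\hat h=h(\hat\beta^{(a)})$, it follows that
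$$
\hat\tau_{\rm pen}-\tau=\bar e_A-\bar z_A^T\hat h.
$$

Decompose the sample variance of $e_i-z_i^Th$ within and between $A_1$ and $A\setminus A_1$. The objective in (2) becomes exactly
$$
Q(u)+\varphi(\bar z_A^Th),\qquad\varphi(t)=\frac{1-\pi}{2\pi}(2\pi-t)^2.
$$
With probability tending to one, $W$ is good, $\pi\in[0.4,0.6]$ and $\|\bar z_A\|\le1/20$. On this event, $\varphi'\le-1/2$ on $(-\infty,1/10]$, and $\bar z_A^Th\le1/10$ on $\mathcal B$.

If $u\in\mathcal B$ and $\bar z_A^Th>\bar z_A^T\hat h$, optimality of $\hat\beta^{(a)}$ gives
$$
Q(u)-Q_*\ge Q(u)-Q(\hat\beta^{(a)})\ge\varphi(\bar z_A^T\hat h)-\varphi(\bar z_A^Th)\ge\tfrac12\bar z_A^T(h-\hat h).
$$
The inequality between the two ends is trivial for the other $u\in\mathcal B$. Hence $\bar z_A^T\hat h\ge\sup_{\mathcal B}\{\bar z_A^Th-2(Q-Q_*)\}$. Finally, $4\pi(1-\pi)=1-U^2/n$, so $\|\bar z_A-n^{-1/2}\zeta\|=o_p(1/n)$. ∎

#### Proof of Lemma 3

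Write $G=F(\zeta)-F(0)$, where
$$
F(z)=\sup_{\mathcal B}\{n^{-1/2}z^Th-h^TWh-2P(u)\}.
$$
It suffices to bound the variance of each term, denoted by $F$. In distribution, $W=(4/n)\sum_{i=1}^r\chi_i\chi_i^T$, where $r=(|A_1|-1)_+$ and the $\chi_i$ are standard Gaussian vectors, independent of one another and of $(\zeta,r)$.

Let $F^{(i)}$ be the value with summand $i$ deleted. Choose a $1/n$-maximizer of that problem, independently of $\chi_i$, and let $h^{(i)}$ be its value of $h$. Then
$$
0\le F^{(i)}-F\le\frac4n(\chi_i^Th^{(i)})^2+\frac1n.
$$
Since $\|h^{(i)}\|\le2$, this difference has second moment at most $C/n^2$ given $(\zeta,r)$. Efron–Stein gives $\operatorname{Var}(F\mid\zeta,r)\le C/n$.

The same display shows that $E(F\mid\zeta,r)$ is $(C/n)$-Lipschitz in $r$. It is also $(2/\sqrt n)$-Lipschitz in $\zeta$. The Gaussian Poincaré inequality and $\operatorname{Var}(r)\le n$ bound its variance by $C/n$. ∎

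#### Proof of Lemma 4

(i) We have $\inf Q_0\le Q_0(0)=(1+\|v\|^2)R^2/2\le R^2$. For $u\notin T$, it follows that
$$
\tilde Q(u)-\inf\tilde Q\ge\{12\epsilon(1-5\epsilon)-11\epsilon\}R^2>\epsilon R^2/2.
$$

(ii) The bound on $\|h\|$ follows by comparison with $Q_0(0)$. In particular, $\|h\|\le1.5R$. Let $u^\circ$ be $u$ with its coordinates in $S$ set to zero. Put $\nu=R-\kappa=s_0^{-1/2}\sum_{j\in S}u_j$ and $t=R/\sqrt{s_0}$. Expanding the square gives
$$
Q_0(u)-Q_0(u^\circ)=\nu\{v^T(f-Rv)-R\}+\tfrac12\nu^2\|v\|^2+\sum_{j\in S}\{u_j^2/2+\rho_j(u_j)\}.
$$
By (5), the coefficient of $\nu$ has absolute value at most $\|h\|+|\kappa|+2R\le5R$. Also $R|\nu|\le t\sum_{j\in S}|u_j|$.

The number $6t$ equals $y_{k-1}$, or $y_{k_*-1}$ if $k=\infty$. By the definition of the level, $\psi_j(6t)\le36\eta t^2$ for $j\in S$. Therefore
$$
12\epsilon R^2\ge Q_0(u)-Q_0(u^\circ)\ge\sum_{j\in S}\{t|u_j|-\psi_j(6t)\}\ge R|\nu|-36\eta R^2,
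$$
which gives $|\nu|\le37\eta R$.

(iii) We first record a fact valid at every finite level, including $k=0$. If $g\in\mathbb R^K$ is spread, there is a vector $\tilde u$ supported on $J$ whose fit $\tilde f=f(\tilde u)$ satisfies
$$
\|\tilde f\|\le R/2,\qquad g^T\tilde f\ge0,\qquad\frac R{2\sqrt K}g^T\tilde f-\frac12\|\tilde f\|^2-P(\tilde u)\ge\frac{\eta R^2}{32}.\tag{7}
$$
In each block where $g$ has $\ell_1$ norm at least $d/2$, choose the index $j$ whose sign vector agrees with $g$, and set $\tilde u_j=t_j$. Set all other coordinates to zero. Each chosen block contributes at least $|t_j|\sqrt d/2$ to $g^T\tilde f$. Summing (4) over these blocks gives the last inequality, because $m\eta y_k^2/2=\eta R^2/32$. The first follows from $|t_j|\le2y_k$.

Now take $u\in T$. With the other coordinates fixed, $Q_0$ depends on $u_J$ only through
$$
-\kappa v^Tf+\tfrac12\|f\|^2+\sum_{j\in J}\rho_j(u_j).
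$$
Replace $u_J$ by the vector in (7) for $g=\sqrt Kv$. Since $\kappa\ge R/2$ by (ii), near-optimality of $u$ gives
$$
\kappa v^Tf\ge(\eta/32-12\epsilon)R^2\ge0.03\,\eta R^2.\qquad∎
$$

#### Proof of Lemma 5

Let $g\sim N(0,I_K)$. The $\ell_1$ norm of a block is $\sqrt d$-Lipschitz and has mean at least $0.79d$. It is below $0.6d$ with probability at most $e^{-d/60}$. The probability that this happens in at least half the blocks is at most $2^me^{-K/120}$. Also $\Pr(\|g\|>1.2\sqrt K)\le e^{-K/50}$. Hence, for large $n$,
$$
\Pr\big(g\text{ and }\sqrt K g/\|g\|\text{ are both spread}\big)\ge1-e^{-K/200}.\tag{8}
$$

**(i), level $k=0$.** Here $\beta=0$, so $Q_*=0$ and $G\ge0$. Suppose $W$ is good and the first $K$ coordinates of $\zeta$ are spread. Since $n^{-1/2}\ge R_0/\sqrt K$, (7) gives
$$
G/2\ge(\eta/32-\epsilon/8)R_0^2.
$$
This event has probability tending to one, which proves the claim.

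**(i), levels $1\le k<\infty$.** Jensen's inequality gives $E_\zeta G\ge0$ for every $v$ and $W$. Fix a good $W$. Let $v$ be uniform on the unit sphere of $\mathbb R^K$, and let $w$ be a uniform unit vector of $\mathbb R^K$ orthogonal to $v$. Put
$$
\delta=\epsilon R_0/R,\qquad\vartheta=1-\sqrt{1-\delta^2},\qquad v'=(1-\vartheta)v+\delta w.
$$
Then $v'$ has the same law as $v$, $\ \|v'-v\|^2=2\vartheta$, and $\delta^2/2\le\vartheta\le\delta^2$.

Let $Q'$ be the function $Q$ with $v'$ in place of $v$, and write $Q_*(v)$ and $Q_*(v')$ for the two infima. The functions $f,\kappa,P$ are unchanged, while $h$ becomes $h'=h-\kappa(v'-v)$. By (5), $\|h'-h\|\le2\epsilon\|h\|$. Lemma 4(i) therefore applies to $Q'$ and shows that $Q_*(v')=\inf_TQ'$. Here $T$ is defined from $v$ and does not depend on $w$.

Suppose $\sqrt Kv$ is spread. For $u\in T$, use $v^Th=v^Tf-\kappa$, the bound $|\kappa|\le\|h\|\le2R$, and Lemma 4(iii) to obtain
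$$
\begin{aligned}
Q'(u)-Q(u)&=-\delta\kappa\,w^TWh+\vartheta\kappa\,v^TWh+\tfrac12\kappa^2(v'-v)^TW(v'-v)\\
&\ge-\delta\kappa\,w^TWh+\vartheta(\kappa\,v^Tf-8\epsilon R^2)\\
&\ge-\delta\kappa\,w^TWh+\vartheta\eta R^2/40.
\end{aligned}
$$
Since $\vartheta R^2\ge\epsilon^2R_0^2/2$, this implies
$$
-E_wQ_*(v')\le E_w\sup_T\{\delta\kappa\,w^TWh-Q\}-\eta\epsilon^2R_0^2/80.\tag{9}
$$

We compare the supremum in (9) with $G$. Realize $w$ as the direction of the projection of $g\sim N(0,I_K)$ onto $v^\perp$. Then $E(g\mid w)=\mu w$ with $\mu\ge\sqrt K/2$. By Jensen's inequality, replacing $w$ by $g/\mu$ can only increase the expected supremum. By (5), for $u,u'\in T$,
$$
\frac\delta\mu\big\|\kappa(u)Wh(u)-\kappa(u')Wh(u')\big\|\le\frac{5\delta R}\mu\|h(u)-h(u')\|\le\frac{\|h(u)-h(u')\|}{2\sqrt n}.
$$
The last step uses $\delta R=\epsilon R_0\le\epsilon\sqrt{K/n}$. The Sudakov–Fernique inequality now gives
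$$
E_w\sup_T\{\delta\kappa\,w^TWh-Q\}\le E_\zeta\sup_T\Big\{\frac{\zeta^Th}{2\sqrt n}-Q\Big\}\le\tfrac12E_\zeta G-Q_*(v).
$$
Combining this with (9), whenever $\sqrt Kv$ is spread,
$$
\tfrac12E_\zeta G\ge Q_*(v)-E_wQ_*(v')+\eta\epsilon^2R_0^2/80.
$$
For all other $v$, the same inequality holds with its last term replaced by $-2$, because $E_\zeta G\ge0$ and $0\le Q_*\le2$.

Average over $v$. The two infima cancel because $v$ and $v'$ have the same law. By (8),
$$
\tfrac12E_{v,\zeta}G\ge(1-e^{-K/200})\,\eta\epsilon^2R_0^2/80-2e^{-K/200}.
$$
For large $n$, the right side is at least $\eta\epsilon^2K/(400n)$. Now average over $W$, using $E_\zeta G\ge0$ when $W$ is not good. Some deterministic $v$ attains at least the resulting average, which proves (i).

**(ii).** Choose $u_0\in\mathcal B$, as a function of $W$, with $Q(u_0)\le Q_*+1/n$, and set $h_0=h(u_0)$. The first two assertions follow from the definitions of $\mathcal B$ and $G$.

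For good $W$, Lemma 4(i) gives $u_0\in T$. Here $v=0$ and $R=1$, so Lemma 4(ii) gives $\|h_0\|^2\le1+24\epsilon$ and $\|h_0\|\ge\kappa(u_0)\ge1-37\eta>1/2$. Since $h_0^T\Lambda\beta=-\kappa(u_0)$,
$$
\|h_0+\Lambda\beta\|^2=\|h_0\|^2-2\kappa(u_0)+1\le74\eta+24\epsilon\le75\eta.\qquad∎
$$
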